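\documentclass[aps,prl,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bz}{\bm z}
\newcommand{\bv}{\bm v}
\newcommand{\bh}{\bm h}
\newcommand{\bq}{\bm q}
\newcommand{\be}{\bm e}
\newcommand{\bu}{\bm u}
\newcommand{\by}{\bm y}
\newcommand{\bb}{\bm b}
\newcommand{\bH}{\bm H}
\newcommand{\bX}{\bm X}
\newcommand{\bF}{\bm F}
\newcommand{\bxi}{\bm\xi}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal M}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Follow the ball: the locking of a radio head can encode any Boolean formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The radio head derives attention from an oscillator driven by its context. Its mean-field theory
predicts locking when one sum over the tokens exceeds one. We ask how far this criterion can be
improved for the noiseless oscillator with arbitrary contents. For every shell game we design a
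context, of length polynomial in the number of swaps, whose receiver locks if the ball returns
to its cup and is silent otherwise. Games of equal size share their gains, detunings and
predicted threshold, and the effect covers any prescribed finite ratio of couplings on both
sides of that threshold. Five cups encode any Boolean formula. They fit in seven complex
dimensions, or in a wide head with squared overlaps at most $m^{\nu-1}$ in dimension $m$, for any
fixed $\nu>0$. It follows that a theory which predicts the phase for all contents from sums over
a few tokens at a time needs polynomially many bits of order parameters. Polynomial-size
threshold circuits of constant depth also fail, unless nonuniform $\mathsf{TC}^0$ equals
$\mathsf{NC}^1$. Conversely, we bound the error of the mean-field order parameter for all
contents, away from the threshold, when every beat between two tokens is weak.
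\end{abstract}

\maketitle

A ball is hidden under one of five cups, and the cups are swapped two at a time. Knowing how
often each pair was swapped does not locate the ball: one has to follow the moves in order. By
Barrington's theorem~\cite{barrington}, following them is as hard as evaluating a Boolean
formula, the task that defines the class $\mathsf{NC}^1$. Transformers of fixed depth and
logarithmic precision lie in $\mathsf{TC}^0$, the class of a few rounds of sums and
thresholds~\cite{merrill}, which is believed to be smaller. The game has thus become a test of
whether a sequence model can track a state~\cite{illusion}.

Synchronization thresholds usually come from sums. Adler's compares a drive with a
detuning~\cite{adler}, and Kuramoto's adds up the responses of a population~\cite{kuramoto}.
Following the oscillator attention of Pasqualetti and Guo~\cite{pg}, Arola-Fern\'andez,
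Khadraoui and Arenas used this method to build the radio head~\cite{radio}. A receiver hears
token $j$ with gain $G_j$ and detuning $\Delta_j$, and is predicted to lock when its coupling
$K$ exceeds
\begin{equation}
K_c=\Big(\sum_j G_j^2/\Delta_j^2\Big)^{-1/2}.
\label{eq:kc}
\end{equation}
Locking normalizes the attention weights, and silence lets the head abstain. The formula is
exact for orthogonal contents. Otherwise it omits the beats between tokens, and one might hope
to restore them with sums over pairs, then triples, until the threshold is right for every
context.

Earlier hardness results do not address this hope. Taylor showed that detecting a nontrivial
stable state of a weighted Kuramoto network is NP-hard~\cite{taylor}, with the difficulty
stored in the graph of many interacting oscillators. A radio head has one free oscillator.
Recurrent and attention layers can track permutations when their architecture multiplies
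reflections in token order~\cite{grazzi,siems,path}, and M\"obius recurrences have been tested
on the same task~\cite{kla}. The radio head has no such recurrence over tokens. They all
broadcast at once, at fixed frequencies, and the receiver hears only their sum.

Here we show that this receiver can nevertheless follow the ball, and report the result by
locking or staying silent. This rules out every correction of Eq.~\eqref{eq:kc} that uses a
small number of few-token sums and is meant to hold for all contents. We also prove that the
mean-field order parameter needs little correction when the beats are weak. The proofs are in
the Supplemental Material (SM) below.

\emph{Model.}---We use the equation of Ref.~\cite{radio}, without the linewidth and the gain
floor added there for training. On $\mathbb C^m$ write
$\langle\bm a|\bb\rangle=\bm a^\dagger\bb$ and
$\langle\bm a,\bb\rangle={\rm Re}\,\bm a^\dagger\bb$. The token of age $j=0,\dots,T-1$ has a
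unit content $\bv_j$ and frequency $-\varepsilon j$, with $\varepsilon>0$. A unit query $\bq$
and a directivity $n>0$ set the gains $G_j=|\langle\bq|\bv_j\rangle|^n$. The receiver is a unit
vector with dial $\alpha$ that obeys Lohe's equation~\cite{lohe},
\begin{equation}
\begin{gathered}
\dot\bz=-\ii\alpha\bz+K\big(\bh-\langle\bh,\bz\rangle\bz\big),\\
\bh(\tau)=\sum_jG_j\bv_je^{-\ii\varepsilon j\tau}.
\end{gathered}
\label{eq:lohe}
\end{equation}
The detunings are $\Delta_j=\alpha-\varepsilon j$. With a bar for the long-time average, the
true order parameter, lock-in signals and weights are
\begin{equation}
\bar r=\overline{\langle\bh,\bz\rangle},\quad
\hat\bz_j=\overline{\bz\,e^{\ii\varepsilon j\tau}},\quad
a_j=|\langle\bv_j|\hat\bz_j\rangle|^2 .
\label{eq:obs}
\end{equation}
All initial states, with at most one exception, give the same $\bar r\ge0$
[SM, Sec.~\ref{sec:lift}]. The receiver is \emph{locked} if this value is positive and
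\emph{silent} if it is zero.

The closed form of Ref.~\cite{radio} replaces $\bar r$ by a number $r$ that depends on the
contents only through the gains. Below $K_c$ it has $r=0$ and total weight $K^2/K_c^2$. Above
$K_c$ it has total weight one, and $r>0$ solves
\begin{equation}
\sum_j\frac{K^2G_j^2}{(Kr)^2+\Delta_j^2}=1 .
\label{eq:norm}
\end{equation}

\emph{The game.}---A game has $c\ge2$ cups and $L\ge1$ moves, each a swap of two cups or a
pass. The ball starts at position 1. It \emph{returns} if it is there after the last move.

\begin{theorem}\label{th:game}
There is an absolute constant $C_0$ with the following property. Fix $c,L,n,\varepsilon$, a
ratio $M\ge1$, a tolerance $0<\delta<1/2$ and $0<\eta\le1$. Let $T=6N+1$, where the integer
$N\ge2$ satisfies
\begin{equation}
\eta N\ge C_0L^9(M/\delta)^{24}\ln N .
\label{eq:size}
\end{equation}
Let $m=c+2$ if $\eta=1$, and $m=T+c+1$ otherwise. Then every game can be written into $T$
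contents in $\mathbb C^m$, with $|\langle\bv_j|\bv_l\rangle|^2\le2\eta$ for $j\ne l$. Each
content depends on at most one move, fixed by its position. The query, dial and gains, and
therefore $K_c$, do not depend on the game. The middle token, called the probe, has a gain
$G_*>0$. For every $K\in[K_c/M,MK_c]$:

(a) If the ball returns, all initial states but one converge to the same periodic orbit. On it
$\bar r\ge(1-\delta)G_*$, and the probe has weight at least $1-\delta$.

(b) If the ball does not return, every initial state gives $\bar r=0$ and
$\sum_ja_j\le\delta$.
\end{theorem}

The closed form can thus miss in both directions by almost the whole weight. At $K=K_c/M$ it
predicts a total weight $1/M^2$, and a returning ball gives nearly one. At $K=MK_c$ it predicts
one, and a lost ball gives nearly zero.

\emph{How the receiver plays.}---Set $\varepsilon=1$ and count ages from the probe, so that
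$|j|\le3N$. The cups are orthonormal vectors $\be_1,\dots,\be_c$, and the probe carries
$\be_1$. Apart from a small component along the query, the other tokens carry
\begin{equation}
\bv_j=\sqrt\eta\,e^{\ii\ell j^2/2N}\bu(j/N)+\sqrt{1-\eta}\,\be'_j .
\label{eq:content}
\end{equation}
Here $\ell$ is small, the curve $\bu$ lists the moves, and each $\be_j'$ is a private direction
that reduces the overlaps. Those with nonzero gain lie at least $N/2$ ages from the probe and
contribute almost nothing to Eq.~\eqref{eq:kc}.

Four known effects make them act (Table~\ref{tab:dict}). First, quadratic phases turn a comb of
frequencies into a chirp~\cite{schroeder}. The tokens near age $j$ add coherently only near the
time $\tau=\ell j/N$, so the sum plays the moves in order. Second, a fast drive acts at second
order through a commutator~\cite{kurzweil}. It shifts the frequency of the direction $\bu$ and
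leaves the directions orthogonal to $\bu$ dark. Third, when $\bu$ turns slowly compared with
this shift, the dark directions undergo a holonomy~\cite{kato,wz}, as in holonomic quantum
gates~\cite{zanardi}. Half a turn, from an auxiliary direction $\be_0$ through $\bb$ to
$-\be_0$, reflects $\bb$. For $\bb=(\be_a-\be_{a'})/\sqrt2$ this swaps two cups. The reflection
is geometric, which is why $K$ needs no tuning. Fourth, tokens on the other side of the dial
shift $\be_0$ the opposite way and cancel its accumulated phase, as in an echo~\cite{hahn}.

\begin{table}[t]
\caption{The parts of the game in the context and in the receiver.}
\label{tab:dict}
\centering\footnotesize
\begin{tabular}{@{}lll@{}}
\hline\hline
game & context & receiver\\
\hline
cups & directions $\be_1,\dots,\be_c$ & dark directions\\
order of play & quadratic phases & chirp\\
one swap & half a turn of $\bu$ & reflection\\
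starting cup & content of the probe & weak steady pull\\
ball returns & sign $+1$ on $\be_1$ & pulls add: locked\\
ball is lost & sign $-1$ on $\be_1$ & pulls cancel: silent\\
\hline\hline
\end{tabular}
\end{table}

We play the game forwards, mark position 1, and play it backwards. After a few fixed extra
reflections, one period of the field multiplies $\be_1$ by $+1$ if the ball returns and by $-1$
if it does not. In the first case the pulls of the probe add from period to period. In the
second they alternate and cancel. Both outcomes survive the errors of the approximations, so
$\bar r=0$ in case (b) holds exactly [SM, Sec.~\ref{sec:game}].

\emph{Limits of mean-field theory.}---Consider a \emph{theory of order $k$} with $Q$ order
parameters of $b$ bits. It knows $K$, the gains and the detunings. It learns about the contents
by evaluating $Q$ sums
\begin{equation}
\sum_{j_1,\dots,j_k}\Phi(j_1,\dots,j_k;\bv_{j_1},\dots,\bv_{j_k}),
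\label{eq:sums}
\end{equation}
and then announces the phase. Each $\Phi$ is any function with values in
$\{0,\dots,2^b-1\}$, that is, any summand at $b$ bits of fixed-point precision. It may depend
on the earlier sums, and the computation between sums is unrestricted. This covers corrections
from clusters of $k$ tokens, and self-consistency conditions on such sums solved by iteration
or bisection, each evaluation counting towards $Q$.

Fix $0<\nu<1$. For large $T=6N+1$, apply Theorem~\ref{th:game} with $c=5$, $M=2$,
$\delta=1/4$ and $L=\lfloor T^{\nu/10}\rfloor$, and set $K=2K_c$. The choice $\eta=1$ gives the
\emph{narrow family}, with $m=7$. The choice $m=T+6$, $\eta=m^{\nu-1}/2$ gives the \emph{wide
family}. Its squared overlaps are at most $m^{\nu-1}$, against a mean of $1/m$ for random
contents.

\begin{theorem}\label{th:lower}
For each of the two families:

(a) There is $\zeta=\zeta(\nu)>0$ such that, for large $T$, a theory of order
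$k\le\zeta\log_2T$ that gives the right phase throughout the family has $Qb\ge T^\zeta$.

(b) If threshold circuits of constant depth and size polynomial in $T$ give the right phase
throughout the family, from the binary digits of the contents, then
$\mathsf{TC}^0=\mathsf{NC}^1$ for nonuniform circuits.
\end{theorem}

Part (a) rests on no conjecture. Its proof carries the argument of H\aa stad and
Goldmann~\cite{hg}, based on multiparty communication~\cite{bns}, over to order parameters
[SM, Sec.~\ref{sec:lower}]. Part (b) applies in particular to transformers of fixed depth and
logarithmic precision~\cite{merrill}. Neither part involves borderline cases, since the weight
of the probe is at least $3/4$ or at most $1/4$.

\emph{Weak beats.}---Small overlaps alone do not protect the closed form. A quantity that does
is the loudest beat, measured against the spacing of the tokens,
\begin{equation}
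\Xi=\frac{K^2}{\varepsilon^2}\max_{j\ne l}G_jG_l\,|\langle\bv_j|\bv_l\rangle| .
\label{eq:xi}
\end{equation}
We measure the distance from the predicted transition by $\kappa=1-K^2/K_c^2$ below it, and
above it by the parameter of the Newton step in Ref.~\cite{radio},
\begin{equation}
\kappa=\sum_j\frac{K^2G_j^2\,(Kr)^2}{[(Kr)^2+\Delta_j^2]^2}.
\label{eq:kappa}
\end{equation}

\begin{theorem}\label{th:quiet}
Take any width, dial, unit contents and gains, not all zero, and $K>0$ with $K\ne K_c$. If
$\Xi\le\kappa/[32(1+\ln2T)^2]$, then
\begin{equation}
|K\bar r-Kr|\le6\,\varepsilon\sqrt{\Xi/\kappa}.
\end{equation}
\end{theorem}

Both families of Theorem~\ref{th:lower} have $\kappa\ge1/4$ and $\Xi\le T^\nu$, and in them
$K\bar r/\varepsilon$ is either zero or above an absolute constant. The two theorems therefore
meet in the exponent of $T$. For $\kappa\ge1/4$ and $\Xi\le T^{-\nu}$, the single sum of
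Eq.~\eqref{eq:norm} gives $K\bar r/\varepsilon$ with vanishing error. If $\Xi$ may reach
$T^{\nu}$, a small constant error already takes polynomially many bits of order parameters.

\emph{Discussion.}---The beats that the closed form drops can carry out a sequential
computation. One period suffices for it: a receiver started at $\be_1$ just before the chirp
ends that period near $\be_1$ or $-\be_1$, according to the game. This is no gain in speed over
a digital machine, because the fastest carriers make of order $T$ cycles meanwhile. It does
show that the oscillator and the layer derived from it are different computing devices.

These are worst-case results. Our contexts have designed phases and distant tokens much louder
than the probe, and the exponents in Eq.~\eqref{eq:size}, which we have not optimized, give
impractical lengths. They do not conflict with the simulations of Ref.~\cite{radio} on random
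and trained contents, and they leave its digital layer untouched. We have not settled what
happens when $\Xi$ is bounded or polylogarithmic, how much phase noise the game tolerates, or
whether training through Eq.~\eqref{eq:lohe} would discover it.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

\noindent Section~\ref{sec:lift} reduces the receiver to a matrix. Section~\ref{sec:game} builds
the contexts and proves Theorem~\ref{th:game}. Sections~\ref{sec:lower} and~\ref{sec:quiet}
prove Theorems~\ref{th:lower} and~\ref{th:quiet}. We rescale time so that $\varepsilon=1$.
Matrix norms are Euclidean operator norms, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the $L^1$ and
$L^2$ norms over one period. The constants $C$, and those in $O(\cdot)$, are absolute.

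\section{The receiver over one period}\label{sec:lift}

Lohe's equation generates M\"obius maps of the sphere~\cite{lms}, and we use the linear form of
this fact. On the real vector space of pairs $Y=(s,\by)\in\mathbb R\oplus\mathbb C^m$ define
\begin{equation}
B(\bm a)(s,\by)=(\langle\bm a,\by\rangle,\,s\bm a),\qquad J(s,\by)=(0,\ii\by),
\end{equation}
so that $\|B(\bm a)\|=|\bm a|$. A unitary map of $\mathbb C^m$ acts on $\by$ and leaves $s$
fixed. With $\bH=K\bh$, consider
\begin{equation}
\dot Y=[B(\bH)-\alpha J]\,Y .
\label{eq:lift}
\end{equation}
The flow preserves the Lorentz form $s^2-|\by|^2$ and the cone $s\ge|\by|$. If $s=|\by|>0$,
then $\bz=\by/s$ solves Eq.~\eqref{eq:lohe} and $\dot s/s=K\langle\bh,\bz\rangle$. Hence
$K\bar r$ is the growth rate of $s$.

The inverse of a Lorentz matrix is its transpose conjugated by ${\rm diag}(1,-I)$, so the matrix
and its inverse have the same norm and the same spectrum. Let $\cM$ be the propagator over one
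period $2\pi$, and write its spectral radius as $e^{2\pi\lambda}$, with $\lambda\ge0$.

\medskip\noindent\textbf{Lemma S1.} \emph{If $\lambda=0$, every initial state has $\bar r=0$.
If $\lambda>0$, then $e^{2\pi\lambda}$ is the only eigenvalue of $\cM$ outside the unit circle.
Its eigenvector is null and defines a periodic orbit of the receiver with $K\bar r=\lambda$,
which attracts all initial states but one.}

\smallskip\noindent\emph{Proof.} If $\lambda=0$, the norms $\|\cM^{\pm k}\|$ grow at most
polynomially in $k$, so $(\ln s)/\tau\to0$. Let $\lambda>0$. A matrix that preserves a closed,
pointed, convex cone with interior has an eigenvector in the cone for its spectral
radius~\cite{bp}. Applied to $\cM$ and $\cM^{-1}$, this gives $Y_\pm$ in the cone with
$\cM Y_\pm=e^{\pm2\pi\lambda}Y_\pm$. They are null because the form is preserved. The form is
definite on the Lorentz complement of their span, so the powers of $\cM$ are bounded there. A
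nonzero null vector of the cone that is not proportional to $Y_-$ has a positive Lorentz product
with $Y_-$, and hence a positive component along $Y_+$. That component dominates as time grows.
\hfill$\square$

\medskip
We also use the following consequence of the Dyson series. If a propagator has norm at most
$C_*$ between any two times of an interval, then adding a term of integrated norm $w$ to its
generator changes it by at most
\begin{equation}
C_*\big(e^{C_*w}-1\big).
\label{eq:pert}
\end{equation}

\section{The shell game}\label{sec:game}

\subsection{The context}

Multiplying $\bz$ by $e^{3\ii N\tau}$ subtracts $3N$ from all ages and from the dial, and leaves
Eq.~\eqref{eq:obs} unchanged up to this relabelling. We therefore use ages $|j|\le3N$, with the
probe at $j=0$, and write $\alpha$ for the shifted dial. We first prescribe the gains directly.
Section~\ref{sec:antenna} obtains them from a query.

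\emph{Reflections.} Take orthonormal vectors $\be_0,\dots,\be_c$, $\bq$ and, if $\eta<1$, also
$\be'_j$ for $0<|j|\le3N$. Their number is $m$. For a unit vector $\bb$ let
$R_{\bb}=I-2\bb\bb^\dagger$. If move $p$ swaps positions $a$ and $a'$, put
$\bb_p=(\be_a-\be_{a'})/\sqrt2$. If it is a pass, put $\bb_p=\be_2$. Then
$\Sigma=R_{\bb_L}\cdots R_{\bb_1}$ permutes $\be_1,\dots,\be_c$ as the game does, up to signs.
Thus $\Sigma\be_\iota=\pm\be_1$ for one index $\iota$, and $\iota=1$ exactly when the ball
returns. Extend the list to the $2L+4$ vectors
\begin{equation}
\bb_1,\dots,\bb_L,\quad\be_1,\quad\bb_L,\dots,\bb_1,\quad\be_1,\quad
\frac{\be_1-e^{2\pi\ii\alpha}\be_2}{\sqrt2},\quad\frac{\be_1-\be_2}{\sqrt2},
\end{equation}
and call them $\bb_1,\dots,\bb_{2L+4}$. The last two reflections combine into the map $D$ that
multiplies $\be_1$ by $e^{2\pi\ii\alpha}$, multiplies $\be_2$ by $e^{-2\pi\ii\alpha}$ and fixes
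the other basis vectors. The whole product is
\begin{equation}
\Pi=R_{\bb_{2L+4}}\cdots R_{\bb_1}=D\,R_{\be_1}\Sigma^{-1}R_{\be_1}\Sigma
=D\,R_{\be_1}R_{\be_\iota}.
\end{equation}
So $\Omega=e^{-2\pi\ii\alpha}\Pi$ is diagonal. Its entry on $\be_1$ is $+1$ if the ball returns
and $-1$ otherwise. Every other entry is $\pm e^{-2\pi\ii\alpha}$ or $\pm e^{-4\pi\ii\alpha}$.

\emph{The curve.} Fix a smooth function $\psi:[0,1]\to[0,\pi]$ equal to $0$ near $0$ and to
$\pi$ near $1$. Cut $[1,2]$ into $2L+4$ equal pieces. On piece $p$ put
\begin{equation}
\bu(x)=(-1)^{p-1}\big(\cos\vartheta\,\be_0+\sin\vartheta\,\bb_p\big),\qquad
\vartheta=\psi\big((2L+4)(x-1)-p+1\big),
\end{equation}
and put $\bu=\be_0$ outside $[1,2]$. The number of pieces is even, so $\bu$ is smooth. It
satisfies $|\bu|=1$, $\bu^\dagger\bu'=0$ and $|\bu^{(k)}|\le CL^k$ for $k\le3$. Fix also a
smooth even function $0\le\phi\le1$, supported in $1/2\le|x|\le5/2$ and equal to one on
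$1\le|x|\le2$.

\emph{Parameters.} Let $\delta_1=\delta/C_1$. The absolute constant $C_1$ is chosen last, large
enough that all the errors $C\delta_1$ below are small; no constant $C$ in this section depends
on it. Put
\begin{equation}
\alpha=\frac{\delta_1}{M},\qquad \ell=\alpha^2,\qquad
K_0=\frac{2ML^{3/2}}{\alpha\sqrt\eta},\qquad
G_0=\frac{\alpha}{K_0},\qquad G_j=\phi(j/N)\quad(j\ne0).
\end{equation}
The probe has $\bv_0=\be_1$, and the other contents are those of Eq.~\eqref{eq:content}. Each
depends on at most one move. Overlaps with the probe are at most $\sqrt\eta$ in modulus, and all
others at most $\eta$. With $C_0=C_1^{24}$, Eq.~\eqref{eq:size} reads
\begin{equation}
\eta N\ge L^9\alpha^{-24}\ln N .
\label{eq:size2}
\end{equation}
Every token $j\neq0$ with $G_j\ne0$ has $|\Delta_j|\ge N/4$, so $K_c^{-2}=K_0^{-2}+O(1/N)$.
Since $M\le1/\alpha$, Eq.~\eqref{eq:size2} gives $K_0^2/N\le C\ell$, and hence
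$3K_0/4\le K_c\le K_0$.

Now fix $K\in[K_c/M,MK_c]$ and write
\begin{equation}
g=KG_0,\qquad\gamma=K\sqrt\eta,\qquad\beta=K\sqrt{(\ln N)/N}.
\end{equation}
Then
\begin{equation}
\frac{\ell}{2\delta_1}\le g\le\delta_1,\qquad
\frac{L^{3/2}}{\alpha}\le\gamma\le\frac{2L^{3/2}}{\alpha^3}.
\label{eq:range}
\end{equation}
Equations~\eqref{eq:size2} and~\eqref{eq:range} bound the four errors that appear in the next
four subsections:
\begin{equation}
\frac{\gamma L^3}{\ell\sqrt N}\le C\ell,\qquad
\frac{\gamma^3}{\sqrt{N\ell}}\le C\ell,\qquad
\frac{L^3}{\gamma^2}\le\ell,\qquad
\beta\gamma\le C\ell .
\label{eq:errors}
\end{equation}

We work on the period $[\tau_0,\tau_0+2\pi]$ with $\tau_0=-3\ell$. Let $U(\tau)$ be the
propagator of Eq.~\eqref{eq:lift} from $\tau_0$, and let $A_0=gB(\be_1)-\alpha J$ be the
generator for the probe alone. The main step is the following.

\medskip\noindent\textbf{Lemma S2.} \emph{For $|\tau|\le3\ell$, $U(\tau)$ is within $C\ell$ of a
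unitary map of $\mathbb C^m$. For $3\ell\le\tau\le\tau_0+2\pi$,}
\begin{equation}
\big\|U(\tau)-e^{(\tau-\tau_0)A_0}\,\Pi\big\|\le C\ell .
\end{equation}

\noindent Sections~\ref{sec:chirp} to~\ref{sec:holo} prove it with the private parts of the
contents deleted. Section~\ref{sec:private} restores them, and Sec.~\ref{sec:antenna} adds the
query.

\subsection{From ages to times}\label{sec:chirp}

Let $\bF=\phi\bu$. Without the private parts the field is $\bH_{\rm c}=g\be_1+\bH_{\rm g}$. We
compare $\bH_{\rm g}$ with a chirp $\tilde\bH$ supported inside the window $|\tau|\le3\ell$:
\begin{equation}
\bH_{\rm g}(\tau)=\gamma\sum_{j\in\mathbb Z}\bF(j/N)\,e^{\ii\ell j^2/2N}e^{-\ii j\tau},\qquad
\tilde\bH(\tau)=\gamma\sqrt{\frac{2\pi\ii N}{\ell}}\;\bF(\tau/\ell)\,e^{-\ii N\tau^2/2\ell}.
\end{equation}
Completing the square gives the Fourier coefficients of the chirp,
\begin{equation}
\frac1{2\pi}\int\tilde\bH e^{\ii j\tau}d\tau=\gamma\,e^{\ii\ell j^2/2N}\tilde\bF(j/N),\qquad
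\tilde\bF(x)=\sqrt{\frac{\ii N\ell}{2\pi}}\int\bF(x')\,e^{-\ii N\ell(x-x')^2/2}dx' .
\end{equation}
The map $\bF\mapsto\tilde\bF$ multiplies the Fourier transform by $e^{\ii\omega^2/2N\ell}$,
which differs from one by at most $\omega^2/2N\ell$. In the Sobolev norms of the line,
$\bm E=\tilde\bF-\bF$ therefore satisfies
$\|\bm E\|_{H^1}\le C\|\bF\|_{H^3}/N\ell\le CL^3/N\ell$. On an interval of length $1/N$ we have
$\sup|\bm E|^2\le2N\int|\bm E|^2+(2/N)\int|\bm E'|^2$. Summing over intervals gives
$\sum_j|\bm E(j/N)|^2\le2N\|\bm E\|_{H^1}^2$. By Parseval's identity and Eq.~\eqref{eq:errors},
\begin{equation}
\|\bH_{\rm g}-\tilde\bH\|_1\le C\|\bH_{\rm g}-\tilde\bH\|_2
\le\frac{C\gamma L^3}{\ell\sqrt N}\le C\ell .
\label{eq:chirp}
\end{equation}

\subsection{Averaging the carrier}\label{sec:avg}

Consider $\dot Y=B(\tilde\bH)Y$ in the window, and write $x=\tau/\ell$. The chirp has the
instantaneous frequency $-Nx$. Put $\bX=\ii\tilde\bH/Nx$. This is smooth, because $\bF$
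vanishes for $|x|\le1/2$, and it is zero at both ends of the window. Direct differentiation
gives
\begin{equation}
|\tilde\bH|\le C\gamma\sqrt{N/\ell},\qquad
|\bX|\le\frac{C\gamma}{\sqrt{N\ell}}\le C\ell,\qquad
|\dot\bX-\tilde\bH|\le\frac{C\gamma L}{\ell\sqrt{N\ell}} .
\end{equation}
Substitute $Y=e^{B(\bX)}Y_1$. The generator for $Y_1$ is the difference of
\begin{align}
e^{-B(\bX)}B(\tilde\bH)e^{B(\bX)}&=B(\tilde\bH)-[B(\bX),B(\tilde\bH)]+O(|\bX|^2|\tilde\bH|),\\
e^{-B(\bX)}\partial_\tau e^{B(\bX)}&=B(\dot\bX)-\tfrac12[B(\bX),B(\dot\bX)]+O(|\bX|^2|\dot\bX|).
\end{align}
It equals $-\frac12[B(\bX),B(\tilde\bH)]$ plus a remainder
$O(|\dot\bX-\tilde\bH|+|\bX|^2|\tilde\bH|)$. The window has length $6\ell$ and $L\le\gamma^2$,
so the remainder has integrated norm at most $C\gamma^3/\sqrt{N\ell}\le C\ell$. The commutator
term does not involve $s$, and it sends $\by$ to
\begin{equation}
-\tfrac12\big(\langle\tilde\bH,\by\rangle\bX-\langle\bX,\by\rangle\tilde\bH\big)
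=-\frac{\ii}{2Nx}\,\tilde\bH\tilde\bH^\dagger\by .
\end{equation}
It generates a unitary flow. By Eq.~\eqref{eq:pert}, the propagator of the chirp is within
$C\ell$ of this flow throughout the window. In the variable $x$, the flow $V$ solves
\begin{equation}
V'=-\ii\pi\gamma^2\,\frac{\phi(x)^2}{x}\,\bu\bu^\dagger V,\qquad V(-3)=I .
\label{eq:V}
\end{equation}

\subsection{The reflections}\label{sec:holo}

We follow Kato's proof of the adiabatic theorem~\cite{kato}. Let $W$ be the unitary solution of
$W'=(\bu'\bu^\dagger-\bu\bu'^\dagger)W$ with $W(-3)=I$. Since $\bu^\dagger\bu'=0$, we have
$W\be_0=\bu$. On piece $p$ the generator is $\vartheta'(\bb_p\be_0^\dagger-\be_0\bb_p^\dagger)$,
so the piece contributes a rotation by $\pi$, equal to $R_{\be_0}R_{\bb_p}$. The factor
$R_{\be_0}$ commutes with every $R_{\bb_p}$ and occurs an even number of times. Hence
$W(3)=\Pi$.

Put $\Theta(x)=\pi\gamma^2\int_{-3}^x\phi(x')^2dx'/x'$. The integrand is odd, so $\Theta(3)=0$
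at every coupling. This is the echo. Writing $V=We^{-\ii\Theta\be_0\be_0^\dagger}Z$ in
Eq.~\eqref{eq:V} gives
\begin{equation}
Z'=-PZ,\qquad P=e^{-\ii\Theta}\bm d\,\be_0^\dagger-e^{\ii\Theta}\be_0\bm d^\dagger,\qquad
\bm d=W^\dagger\bu' ,
\end{equation}
where we used $\be_0^\dagger\bm d=0$. The vector $\bm d$ is supported in $[1,2]$, with
$|\bm d|\le CL$ and $|\bm d'|\le CL^2$. On that interval $\Theta'=\pi\gamma^2/x$. Integration by
parts shows that $\tilde P(x)=\int_{-3}^xP$ has norm at most $CL^2/\gamma^2$. As $Z$ is unitary,
a second integration by parts gives
\begin{equation}
\|Z(3)-I\|=\Big\|\tilde P(3)Z(3)+\int_1^2\tilde PPZ\,dx\Big\|\le\frac{CL^3}{\gamma^2}\le C\ell .
\end{equation}
Thus $V(3)=\Pi+O(\ell)$.

Now add $A_0$ to the generator $B(\tilde\bH)$. Inside the window it has integrated norm
$O(\ell)$, and after the window it is the whole generator. So Lemma~S2 holds for the field
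$g\be_1+\tilde\bH$. In particular that propagator is bounded, and so is its inverse. By
Eqs.~\eqref{eq:pert} and~\eqref{eq:chirp}, the lemma holds for $\bH_{\rm c}$. The same proof
applies if $g$ and $\gamma$ are both multiplied by a factor in $[1,2]$.

\subsection{The private directions}\label{sec:private}

Let $\eta<1$. In this subsection we multiply $\by$ and the fields by $e^{\ii\alpha\tau}$, which
removes the term $-\alpha J$. Split $\by=\by_{\rm c}+\by_{\rm p}$, with $\by_{\rm p}$ in the
span of the $\be'_j$ and $\by_{\rm c}$ orthogonal to it. The private field and a primitive of it
are
\begin{equation}
\bH_{\rm p}=\sum_{j\ne0}\gamma_j\be'_je^{\ii\Delta_j\tau},\qquad
\bX_{\rm p}=\sum_{j\ne0}\frac{\gamma_j}{\ii\Delta_j}\be'_je^{\ii\Delta_j\tau},\qquad
\gamma_j=K\sqrt{1-\eta}\,G_j\le K .
\end{equation}
Here $\langle\bH_{\rm p},\bX_{\rm p}\rangle=0$, and $\chi=|\bX_{\rm p}|^2\le C\beta^2$ is
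constant. The exponentials are orthogonal over a period. Hence, for a fixed vector $\bm a$ and a
real function $w$,
\begin{equation}
\|\langle\bH_{\rm p},\bm a\rangle\|_2\le CK|\bm a|,\qquad
\|\langle\bX_{\rm p},\bm a\rangle\|_2\le\frac{CK}{N}|\bm a|,\qquad
\Big|\int_{\tau_0}^\tau w\bX_{\rm p}\Big|\le\frac{CK}N\|w\|_2 .
\label{eq:bessel}
\end{equation}
Define the kernel
$\mathcal K(t)=\langle\bX_{\rm p}(\tau+t),\bX_{\rm p}(\tau)\rangle
=\sum_{j\ne0}\gamma_j^2\cos(\Delta_jt)/\Delta_j^2$, and write
$(\mathcal K*w)(\tau)=\int_{\tau_0}^\tau\mathcal K(\tau-\tau')w(\tau')d\tau'$. The Fourier
transform of $e^{\pm\ii\Delta_jt}$ restricted to $[0,2\pi]$ has modulus at most
$\min(2\pi,2/|\omega\mp\Delta_j|)$. These bounds sum over $j$ to at most $C\ln N$, for every
$\omega$. Plancherel's theorem then gives
\begin{equation}
\|\mathcal K'*w\|_2\le C\beta^2\|w\|_2,\qquad
\|\mathcal K*w\|_2\le\frac{C\beta^2}{N}\|w\|_2 .
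\label{eq:conv}
\end{equation}

Take a solution with $|Y(\tau_0)|\le1$. Put $\bxi=\by_{\rm p}-s\bX_{\rm p}$,
$\bxi_0=\bxi(\tau_0)$ and $\sigma=\langle\bX_{\rm p},\bxi\rangle$. Then $|\bxi_0|\le2$ and
$\dot\bxi=-\dot s\bX_{\rm p}$, so
\begin{equation}
\dot s=\langle\bH_{\rm c},\by_{\rm c}\rangle+\langle\bH_{\rm p},\bxi_0\rangle-\mathcal K'*\dot s,
\qquad \sigma=\langle\bX_{\rm p},\bxi_0\rangle-\mathcal K*\dot s .
\end{equation}
Let $\mathcal Y=1+\sup|\by_{\rm c}|$ over the period. We have
$\|\bH_{\rm c}\|_2\le C\gamma\sqrt N$, $K\le\beta\sqrt N$ and $\beta\le\beta\gamma\le C\ell$.
Equations~\eqref{eq:bessel} and~\eqref{eq:conv} give, in turn,
\begin{equation}
\|\dot s\|_2\le C\gamma\sqrt N\,\mathcal Y,\qquad
\sup|\bxi-\bxi_0|\le C\beta\gamma\mathcal Y,\qquad
\|\sigma\|_2\le\frac{C\beta\mathcal Y}{\sqrt N},\qquad
\|\sigma\bH_{\rm c}\|_1\le C\beta\gamma\mathcal Y .
\label{eq:bath}
\end{equation}
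Next put
$\tilde s=(s-\langle\bX_{\rm p},\by_{\rm p}\rangle)/\sqrt{1-\chi}
=[(1-\chi)s-\sigma]/\sqrt{1-\chi}$. Differentiating gives the exact equations
\begin{equation}
\dot{\tilde s}=\frac{\langle\bH_{\rm c},\by_{\rm c}\rangle}{\sqrt{1-\chi}},\qquad
\dot\by_{\rm c}=\frac{\tilde s\,\bH_{\rm c}}{\sqrt{1-\chi}}+\frac{\sigma\bH_{\rm c}}{1-\chi}.
\end{equation}
Without the last term, this is the system of Sec.~\ref{sec:holo} with $g$ and $\gamma$
multiplied by $(1-\chi)^{-1/2}=1+O(\ell)$. Its propagator is bounded, and the change in $g$
moves $A_0$ by $O(\ell)$. By variation of constants and Eq.~\eqref{eq:bath}, the last term
changes $(\tilde s,\by_{\rm c})$ by at most $C\ell\mathcal Y$. Hence
$\mathcal Y\le C+C\ell\mathcal Y$, so $\mathcal Y\le C$ and the change is $O(\ell)$.

Finally, $|\sigma|\le\sqrt\chi\,|\bxi|\le C\ell$, so $s=\tilde s+O(\ell)$ at all times of the
period. Also $\by_{\rm p}=\bxi+s\bX_{\rm p}$ stays within $C\ell$ of its initial value. In the
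original frame it thus turns with the dial, as $e^{(\tau-\tau_0)A_0}\Pi$ prescribes. Lemma~S2
holds with the private parts included.

\subsection{The antenna}\label{sec:antenna}

So far all contents are orthogonal to $\bq$. Put $\theta=\ell/N^2$ and
$t_j=\theta G_j^{1/n}\le\theta$, and replace $\bv_j$ by $t_j\bq+(1-t_j^2)^{1/2}\bv_j$. The query
$\bq$ now produces the gains $\theta^nG_j$, for every game. Replacing $K$ by $K\theta^{-n}$
keeps each product $KG_j$ and the ratio $K/K_c$, so we keep writing $K$ and $G_j$ for the values
before this rescaling. Since $K\le\sqrt N$, the field $\bH$ changes by at most
$2\theta KT\le C\ell$ at each time. By Eq.~\eqref{eq:pert}, Lemma~S2 still holds, and its proof
is complete.

The moduli of the overlaps grow by at most $\theta^2$, so they stay below $\sqrt{2\eta}$, because
$\eta\ge1/N$. The loudest beat satisfies
\begin{equation}
\Xi\le\gamma^2+1\le5L^3\alpha^{-6}.
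\label{eq:xibound}
\end{equation}

\subsection{The two outcomes}

The two terms of $A_0$ have a commutator of norm $O(g\alpha)$, so
$e^{2\pi A_0}=e^{2\pi gB(\be_1)}e^{-2\pi\alpha J}+O(g\alpha)$. Lemma~S2 and
Eq.~\eqref{eq:range} give
\begin{equation}
\|\cM-\cM_0\|\le C(g\alpha+\ell)\le C\delta_1\min(g,\alpha),\qquad
\cM_0=e^{2\pi gB(\be_1)}\,\Omega .
\label{eq:mono}
\end{equation}

\emph{The ball returns.} Now $\Omega\be_1=\be_1$. The matrix $\cM_0$ is symmetric on the real
plane spanned by $(1,0)$ and $(0,\be_1)$, and orthogonal on its complement, so it is normal. It
has the simple eigenvalue $e^{2\pi g}$, with eigenvector $(1,\be_1)$, and the rest of its
spectrum lies in the closed unit disc. Its resolvent therefore has norm at most $1/\pi g$ on the
circle of radius $\pi g$ around $e^{2\pi g}$.

By Eq.~\eqref{eq:mono} and a Neumann series, the spectral projections of $\cM$ and $\cM_0$ for
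this circle differ by $O(\delta_1)$. So $\cM$ has exactly one eigenvalue inside, necessarily
real, with eigenvector $(1,\be_1)+O(\delta_1)$. As $\cM_0$ is normal, this eigenvalue is within
$\|\cM-\cM_0\|\le C\delta_1g$ of $e^{2\pi g}$, and so exceeds one. Lemma~S1 gives a periodic
orbit that attracts all initial states but one, with $K\bar r=g\,[1+O(\delta_1)]$.

Since $\|A_0\|\le2\delta_1$ and $\Pi\be_1=e^{2\pi\ii\alpha}\be_1$, Lemma~S2 shows that this
orbit has $\bz=\be_1+O(\delta_1)$ outside the window. The window has length $6\ell$, so
$\hat\bz_0=\be_1+O(\delta_1)$ and $a_0\ge1-C\delta_1$. For large $C_1$ this is part~(a).

\emph{The ball does not return.} Now $\Omega\be_1=-\be_1$, and every entry of $\Omega$ is at
distance at least $\alpha$ from one. Write the second component of $\cM(s,\by)$ as
$s\bm a+\mathcal D\by$, and that of $\cM_0(s,\by)$ as $s\bm a_0+\mathcal D_0\by$. Then
$\bm a_0=\sinh(2\pi g)\be_1$. The map $\mathcal D_0$ equals $-\cosh2\pi g$ on the real line of
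$\be_1$ and agrees with $\Omega$ on its complement. Hence
\begin{equation}
\|(I-\mathcal D_0)^{-1}\|\le1/\alpha,\qquad
\by_0\equiv(I-\mathcal D_0)^{-1}\bm a_0=\tanh(\pi g)\,\be_1 .
\end{equation}
By Eq.~\eqref{eq:mono}, $I-\mathcal D$ has an inverse of norm at most $2/\alpha$, and
\begin{equation}
\by_*\equiv(I-\mathcal D)^{-1}\bm a
=\by_0+(I-\mathcal D)^{-1}\big[\bm a-\bm a_0+(\mathcal D-\mathcal D_0)\by_0\big]=O(\delta_1).
\end{equation}
By construction $\cM(1,\by_*)=(s_*,\by_*)$ for some $s_*$. The Lorentz form and the cone are
preserved, so $s_*=1$. Thus $\cM$ fixes a vector strictly inside the cone. Every fixed vector is
a multiple of it, because $I-\mathcal D$ is invertible.

Let $\Lambda=I+O(\delta_1)$ be the Lorentz boost that takes $(1,0)$ to a multiple of
$(1,\by_*)$. Then $\Lambda^{-1}\cM\Lambda$ fixes $s$ and acts on $\by$ by a real orthogonal map
$\Omega_*$ that has no eigenvalue one. Every initial state is represented by
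$\Lambda(1,\bm w)$ for some unit vector $\bm w$, and for $\tau$ in the first period
\begin{equation}
Y(\tau+2\pi k)=U(\tau)\,\Lambda\,(1,\Omega_*^k\bm w).
\end{equation}
By Lemma~S2, $U(\tau)\Lambda$ is within $C\delta_1$ of a unitary map $V_\tau$. So $s$ stays in
$[1/2,2]$ for all time, and $\bar r=0$. Moreover
$\bz(\tau+2\pi k)=V_\tau\Omega_*^k\bm w+O(\delta_1)$, uniformly in $k$.

The average $\bar\bz(\tau)$ of $\bz(\tau+2\pi k)$ over $k$ exists. Indeed, polynomials have
averages along the orbits of an orthogonal map, and continuous functions on the sphere are
uniform limits of polynomials. The average of $\Omega_*^k\bm w$ is zero, so
$|\bar\bz(\tau)|\le C\delta_1$. The $\hat\bz_j$ are Fourier coefficients of $\bar\bz$, and
Bessel's inequality gives $\sum_ja_j\le\sum_j|\hat\bz_j|^2\le C\delta_1^2$. For large $C_1$ this
is part~(b), and Theorem~\ref{th:game} is proved. \hfill$\square$

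\section{Lower bounds}\label{sec:lower}

\emph{The two families.} In both, $L^9\le T^{9\nu/10}$ and $\eta N\ge T^\nu/C$, so
Eq.~\eqref{eq:size} holds for large $T$. Now $\alpha$ is an absolute constant, and
Eq.~\eqref{eq:xibound} gives $\Xi\le T^\nu$ for large $T$. At $K=2K_c$ we have $g\ge3\alpha/2$,
so $K\bar r$ is either zero or at least $\alpha$. In Eq.~\eqref{eq:norm} the term of the probe
is at most one, so $(Kr)^2\ge g^2-\alpha^2\ge\alpha^2$. The other terms add up to
$O(K^2/N)\le1/2$, so the term of the probe is at least $1/2$. Hence $\kappa\ge1/4$.

\emph{From formulas to contexts.} Barrington's theorem~\cite{barrington} states the following.
For every Boolean formula of depth $d$, with AND and OR gates of two inputs and negations, there
is a list of at most $4^d$ instructions. Each selects one of two permutations of five objects
according to one input bit. Their product is a fixed five-cycle if the formula is true and the
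identity if it is false.

A permutation of five objects is a product of at most four swaps, so we can write it as exactly
four moves by adding passes. If $4^{d+1}\le L$, further passes complete a game of $L$ moves. A
five-cycle moves every cup, so the ball returns exactly when the formula is false. By
Theorem~\ref{th:game}, we obtain a context of the family in which each content depends on at
most one input bit, fixed by its position, and whose receiver is silent exactly when the formula
is true.

\emph{Part (b).} A function in $\mathsf{NC}^1$ has formulas of logarithmic depth, so a length
$T$ polynomial in the number of inputs suffices. Every binary digit of every content is then a
constant, an input bit or the negation of one. Feeding these to a threshold circuit for the
phase gives a threshold circuit of constant depth and polynomial size for the function. The
reverse inclusion $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ is standard.

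\emph{Part (a).} Let $p$ players face an $N_0\times p$ array of bits $x_{ia}$, where player $a$
sees every column except column $a$. Babai, Nisan and Szegedy~\cite{bns} proved that they must
broadcast at least $N_0/(C4^p)$ bits, in the worst case, to compute
\begin{equation}
\sum_{i=1}^{N_0}\prod_{a=1}^px_{ia}\pmod 2 .
\label{eq:gip}
\end{equation}
For $2\le p\le N_0$ this function has a formula of depth $d=O(\log N_0)$, so
$4^{d+1}\le N_0^{C_2}$ for an absolute constant $C_2$. Put $\zeta=\nu/40C_2$,
$N_0=\lfloor T^{4\zeta}\rfloor$ and $p=k+1$. For large $T$ the formula fits in $L$ moves, and we
encode it as above.

A term of Eq.~\eqref{eq:sums} involves at most $k$ contents, and so bits from at most $k$
columns. As in Ref.~\cite{hg}, some player, fixed in advance, sees all these bits, and we assign
the term to that player. Each player broadcasts the total of the assigned terms, which takes at
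most $b+k\lceil\log_2T\rceil$ bits. Everyone then knows the sum and can choose the next $\Phi$.
After $Q$ rounds they know the phase, and with it the value of Eq.~\eqref{eq:gip}. Since
$4^p\le4T^{2\zeta}$,
\begin{equation}
Q\,(k+1)\big(b+k\lceil\log_2T\rceil\big)\ge\frac{N_0}{C4^p}\ge\frac{T^{2\zeta}}{C}.
\end{equation}
The left side is at most $CQb\,(\log_2T)^3$, so $Qb\ge T^\zeta$ for large $T$. This proves
Theorem~\ref{th:lower}. \hfill$\square$

\section{Weak beats}\label{sec:quiet}

We return to a general context with ages $0,\dots,T-1$. Write $g_j=KG_j$, $\mu=Kr$ and
$\lambda=K\bar r$. We show that $\lambda$ must lie near $0$ or near $\mu$, and then use
continuity to choose between them.

\subsection{The response without beats}

Define
\begin{equation}
f(x)=\sum_j\frac{g_j^2}{x+\Delta_j^2},\qquad \mathcal R(p)=\frac1{p\,[1-f(p^2)]}.
\end{equation}
The function $f$ decreases between its poles. The equation $f=1$ has one simple root between
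consecutive poles and one to the right of the last pole, and by counting degrees it has no
others. All roots are negative, except that the largest equals $\mu^2$ when $K>K_c$. So
$\mathcal R$ has only simple poles, with real parts in $\{0,\pm\mu\}$.

A root $x$ gives two poles, each with residue $1/(2x|f'(x)|)$. For $x=\mu^2$ this is $1/2\kappa$,
and for the other roots it is negative. The residue at $p=0$ is $1/(1-K^2/K_c^2)$, read as zero
if $K_c=0$. In both phases the positive residues therefore add up to $1/\kappa$. All residues
add up to one, because $\mathcal R\sim1/p$ at infinity. Hence
\begin{equation}
\mathcal R(p)=\sum_a\frac{c_a}{p-\pi_a},\qquad {\rm Re}\,\pi_a\in\{0,\pm\mu\},\qquad
\sum_a|c_a|=\frac2\kappa-1 .
\label{eq:poles}
\end{equation}

\subsection{Excluded growth rates}

Suppose that $\theta=\min(\lambda,|\lambda-\mu|)$ is positive. By Lemma~S1,
Eq.~\eqref{eq:lift} has a solution equal to $e^{\lambda\tau}$ times a smooth periodic function,
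with $s>0$. Write $s=\sum_{k\in\mathbb Z}s_ke^{p_k\tau}$ with $p_k=\lambda+\ii k$, so that
$s_{-k}=s_k^*$ and $0<\sum_k|s_k|<\infty$. Solving the equation for $\by$ mode by mode, and
inserting the result into the equation for $s$, gives
\begin{equation}
\by=\sum_{l,k}\frac{g_l\bv_ls_k}{p_k+\ii\Delta_l}\,e^{p_{k-l}\tau},\qquad
\dot s={\rm Re}\sum_{j,l,k}\frac{g_jg_l\langle\bv_j|\bv_l\rangle\,s_k}{p_k+\ii\Delta_l}\,
e^{p_{k+j-l}\tau}.
\label{eq:modes}
\end{equation}
The terms with $j=l$ contribute $p_kf(p_k^2)s_k$ to mode $k$ of $\dot s$.

Put $S=1/\theta+2(1+\ln2T)$. If $|{\rm Re}\,p|\ge\theta$, the sum of $1/|p+\ii k|$ over at most
$2T$ distinct integers $k$ is at most $S$. Indeed, when the numbers $|{\rm Im}\,p+k|$ are listed
in increasing order, they are at least $0,\frac12,1,\frac32,\dots$. In Eq.~\eqref{eq:modes} the
terms with $j\ne l$ couple mode $k$ to mode $k'$ only if $|k-k'|<T$, and then $l$ determines
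$j$. The same holds for their complex conjugates, and each of the two groups carries a factor
$1/2$. Therefore
\begin{equation}
|s_{k'}|\le|\mathcal R(p_{k'})|\;\Xi S\sum_{k:\,|k-k'|<T}|s_k| .
\end{equation}
For each $k$, Eq.~\eqref{eq:poles} gives $\sum_{k':|k-k'|<T}|\mathcal R(p_{k'})|\le2S/\kappa$.
Summing over $k'$ and dividing by $\sum_k|s_k|$ leaves $1\le S\sqrt{2\Xi/\kappa}$. The
hypothesis of Theorem~\ref{th:quiet} says that $2(1+\ln2T)\sqrt{2\Xi/\kappa}\le1/2$. We conclude
that
\begin{equation}
\min(\lambda,|\lambda-\mu|)\le\theta_0\equiv2\sqrt{2\Xi/\kappa},
\label{eq:strip}
\end{equation}
which also holds trivially when the minimum is zero.

\subsection{Choosing the branch}

If $\mu\le2\theta_0$, Eq.~\eqref{eq:strip} already gives $|\lambda-\mu|\le2\theta_0$. Otherwise
add $T$ new orthonormal directions $\be'_j$, keep the gains, and use the contents
$\sqrt t\,\bv_j+\sqrt{1-t}\,\be'_j$ for $0\le t\le1$. This multiplies $\Xi$ by $t$ and leaves
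$\mu$ and $\kappa$ unchanged, so Eq.~\eqref{eq:strip} holds for every $t$. The rate $\lambda(t)$
is continuous, because the spectral radius of $\cM$ is.

At $t=0$ the contents are orthogonal, and Eq.~\eqref{eq:modes} is solved by $s=e^{\mu\tau}$,
which is the locked state of Ref.~\cite{radio}. By Lemma~S1, $\lambda(0)=\mu$. The intervals
$[0,\theta_0]$ and $[\mu-\theta_0,\mu+\theta_0]$ are disjoint, so $\lambda(t)$ stays in the
second. At $t=1$ the added directions only rotate, so $\lambda(1)=\lambda$. In all cases
$|\lambda-\mu|\le2\theta_0\le6\sqrt{\Xi/\kappa}$, which proves Theorem~\ref{th:quiet}.
\hfill$\square$

\end{document}
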